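# CHATTERING IN SELF DUAL MULTIOBJECTIVE VARIATIONAL PROBLEMS WITH POLYHEDRAL SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The self duality theorem for mixed type symmetric multiobjective variational problems presupposes a piecewise smooth joint optimal solution. We ask whether such a solution exists. The kernels are analytic, skew symmetric and strongly convex-concave with quadratic growth, and the support functions are polyhedral. For each weight vector there is then a unique joint optimal trajectory with square integrable second derivative. Its regularity is governed by an angle $\theta$ that measures the skew coupling of the velocities. If the trajectory chatters through $N$ phases at some instant, then $N\theta\ge\pi$ at that instant. The bound is sharp: for every $N\ge3$ and $\theta\in(\pi/N,\pi/2)$, some quadratic problem in three variables chatters through exactly $N$ phases. It has no joint optimal solution with piecewise continuous second derivative. For problems in $n\ge5$ variables without support functions, the infimum of the angles at which this failure can occur lies between $\pi2^{-n}$ and $\pi2^{-\lfloor(n-1)/2\rfloor}$.

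**Keywords:** Self duality, mixed type symmetric duality, support functions, chattering, cyclic monotonicity, extended formulations.

**MSC:** 90C46, 90C29, 49N60, 49N15.

## 1. INTRODUCTION

Dantzig, Eisenberg and Cottle [8] formulated symmetric dual nonlinear programs, and Mond and Cottle [13] showed that a skew symmetric kernel makes the pair self dual. Mond and Hanson [14] carried symmetric duality over to variational problems. Multiobjective versions followed, for example [1]. Husain and Mattoo [10] combined the Wolfe and Mond-Weir formulations in one pair containing support functions. Their self duality theorem states that if this pair has a joint optimal solution, then its value is zero. They work with piecewise smooth functions and do not examine whether a solution exists in that class.

Experience with minimization suggests that it should. The sign constraints are state constraints of first order, for which convex problems have Lipschitz controls [9]. Finitely many switches are known for linear-quadratic problems with linear control constraints [7], for certain piecewise analytic vector fields [18], and for geodesics around an analytic obstacle [2]. With several state constraints, finiteness is commonly assumed [6]. The familiar examples of chattering involve a state constraint of third order [16] or a singular arc of second order [20]. Ivanov [11] has recently studied chattering for inclusions built from two smooth vector fields. A self dual problem, however, is a game, and its Euler operator need not be symmetric.

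The purpose of this paper is to determine how much asymmetry is needed to destroy piecewise smoothness, a question that does not seem to have been raised. Under hypotheses (H₁)–(H₃) of Section 3 we obtain the following.

- Chattering through $N$ phases requires a skew angle of at least $\pi/N$ (Theorem 2). A small enough angle therefore guarantees a piecewise analytic joint optimal solution.
- For each $N\ge3$, every angle in $(\pi/N,\pi/2)$ permits chattering through exactly $N$ phases (Theorem 3). No positive angle is safe for all polytopes.
- With sign constraints alone, the critical angle is positive but exponentially small in the dimension $n\ge5$ (Theorem 4 and Corollary 2).

Several ideas are borrowed. The angle $\pi/N$ is Asplund's threshold for $N$-cyclic monotonicity [4]. The decreasing quantity in Theorem 2 was suggested by the monotonicity formula of Weiss [19] and by the no-cycling principle for fictitious play [12]. The planar model of Section 6 resembles the fourth order polygonal model of [20]. Theorem 4 uses the folding construction of Ben-Tal and Nemirovski [5]. The existence theory of Section 4 uses standard monotone operator methods.

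## 2. NOTATIONS AND PRELIMINARIES

Let $I=[a,b]$ and $D=d/dt$. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm. Relations between measurable functions hold almost everywhere. The letters $K,c_0,c_1$ denote positive constants. A function is *piecewise analytic* if $I$ splits into finitely many intervals, on each of which the function agrees with one that is analytic near the closure of that interval.

**Definition 1. (Support function):** For a nonempty polyhedron $P\subset R^n$, put $s(x|P)=\sup\{r^Tx:r\in P\}$. Its subdifferential at $x$ is the face of $P$ on which $r^Tx$ is maximal.

**Definition 2. (Skew angle):** Let $M=S+B$, with $S$ symmetric positive definite and $B^T=-B$. The skew angle $\theta(M)\in[0,\pi/2)$ is the arctangent of the operator norm of $S^{-1/2}BS^{-1/2}$.

The skew angle is invariant under congruence, and $|\arg(v^*Mv)|\le\theta(M)$ for every nonzero complex vector $v$.

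**Definition 3. (Phases and chattering):** The *phase* of a curve $x$ at time $t$ is the face $\partial s(x(t)|P)$. Let $T_F$ be the set of times with phase $F$. The phase $F$ is *recurrent* to the right of $\tau$ if $T_F\cap(\tau,\tau+\delta)$ has positive measure for all $\delta>0$. The curve *chatters* to the right of $\tau$ if on no interval $[\tau,\tau+\delta]$ does it agree with a function analytic near $\tau$. The notions on the left are defined in the same way.

**Lemma 1.** Suppose $N\theta(M)<\pi$ and let $\alpha_1,\dots,\alpha_N\in R^n$. Then there is a finite strongly convex function $\Psi$ on $R^n$ with $M\alpha_j\in\partial\Psi(\alpha_j)$ for all $j$.

**Proof:** This combines results of [4] and [17]. Choose $\varepsilon>0$ so that $M'=M-\varepsilon\,\mathrm{Id}$ has positive definite symmetric part and $N\theta(M')\le\pi$. Take a cycle $v_0,\dots,v_{m-1},v_m=v_0$ with $2\le m\le N$. Write $v_j=\sum_l\hat v_l\omega^{jl}$, where $\omega=e^{2\pi i/m}$. Since $|\arg(1-\omega^{-l})|\le\pi/2-\pi/m$ for $0<l<m$,

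$$\sum_j(v_j-v_{j+1})^TM'v_j=m\sum_{l=1}^{m-1}\mathrm{Re}\,[(1-\omega^{-l})\,\hat v_l^*M'\hat v_l]\ge0 .$$

Every cycle in the points $\alpha_j$ splits into cycles of length at most $N$. Hence the pairs $(\alpha_j,M'\alpha_j)$ form a cyclically monotone set. By [17, Theorem 24.8], this set lies in the subdifferential of a convex function. For a finite set, the function constructed there is a maximum of finitely many affine functions. Add $\frac\varepsilon2|\cdot|^2$ to it. ∎

**Lemma 2.** Let $h=\max(u_1,\dots,u_m)$ with $u_j\in W^{2,\infty}(I)$. Let $j(t)$ be measurable with $h(t)=u_{j(t)}(t)$ a.e. Then $\dot h$ has bounded variation, $\dot h=\dot u_{j(t)}$ a.e., and $D\dot h\ge\ddot u_{j(t)}$ as measures.

**Proof:** The function $h+Kt^2$ is convex for large $K$, so $D\dot h$ is a measure with nonnegative singular part. Two a.e. differentiable functions that agree on a set have equal derivatives a.e. on that set. Apply this twice on each set $\{j(t)=j\}$. ∎

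## 3. STATEMENT OF THE PROBLEMS

Split $x=(x^1,x^2)$ and $y=(y^1,y^2)$ in $R^n$ in the same way. For $i=1,\dots,p$, let $f^i(t,x^1,\dot x^1,y^1,\dot y^1)$ and $g^i(t,x^2,\dot x^2,y^2,\dot y^2)$ be skew symmetric, that is, they change sign when $(x,\dot x)$ and $(y,\dot y)$ are exchanged. Let $C_i=C_i^1\times C_i^2$ be nonempty compact convex sets. For $\lambda$ in $\Lambda^+=\{\lambda>0,\ \sum\lambda_i=1\}$, put

$$L=\sum\lambda_i(f^i+g^i),\qquad C=\sum\lambda_iC_i,\qquad z_\lambda=\sum\lambda_iz_i,$$

$$E=(E^1,E^2)=L_y-DL_{\dot y}-z_\lambda,$$

$$H^i(x,y,z,\lambda)=f^i+g^i+s(x|C_i)-y^Tz_i-(y^1)^TE^1 .$$

The self dual pair of [10], with the signs used in the proof of Theorem 2 there, is as follows.

**(Mix SP):** Minimize $\int_I(H^1,\dots,H^p)(x,y,z,\lambda)\,dt$

Subject to:

$$x(a)=x(b)=y(a)=y(b)=0,\qquad x\ge0,\qquad z_i(t)\in C_i,\qquad\lambda\in\Lambda^+,$$

$$E\le0,\qquad\int_I(y^2)^TE^2\,dt\ge0 .$$

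**(Mix SD):** Maximize $-\int_I(H^1,\dots,H^p)(v,u,\omega,\lambda)\,dt$

Subject to: $(v,u,\omega,\lambda)$ is feasible for (Mix SP).

The choice $x=x^1$ gives the Wolfe type, and $x=x^2$ gives the Mond-Weir type. We admit $x,y\in W^{2,2}$ and measurable $z_i$.

**Definition 4. (Joint optimal solution):** A feasible point of (Mix SP) is *joint optimal* if some feasible point of (Mix SD) has the same weight $\lambda$ and the same objective vector. A feasible point is *classical* if $\ddot x,\ddot y$ and the $z_i$ are continuous apart from finitely many jumps.

The classical points are our reading of the piecewise smooth setting of [10], where $DL_{\dot y}$ is expanded by the chain rule and the constraints are imposed pointwise.

For every $\lambda\in\Lambda^+$ we assume the following.

**(H₁):** $L$ is real analytic near $I\times R^{4n}$. Its second derivatives in $(x,\dot x,y,\dot y)$ are bounded, and $L_{t\dot x}$ grows at most linearly in these variables.

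**(H₂):** For some $\kappa>0$, $L_{\dot x\dot x}\succeq\kappa\,\mathrm{Id}$, and $\int_I(L-\frac\kappa2|\dot x|^2)\,dt$ is convex in $x\in W_0^{1,2}$ for each $y\in W_0^{1,2}$.

**(H₃):** Each $C_i$ is a polytope.

Put $P=C-R^n_+$ and $\sigma=s(\cdot|P)$. Thus $\sigma(x)=s(x|C)$ for $x\ge0$, and $\sigma(x)=+\infty$ otherwise. A phase records which components of $x$ vanish and which vertices attain the maximum in the support functions.

Write $\xi=(t,x,\dot x)$ and evaluate the derivatives of $L$ on the diagonal $y=x$. The *Euler inclusion* is

$$DL_{\dot x}-L_x=M(\xi)\ddot x-\beta(\xi)\in\partial\sigma(x),\qquad M=L_{\dot x\dot x}+L_{\dot x\dot y}.\tag{1}$$

Here $\beta$ collects the lower order terms. By skew symmetry, the matrix $L_{\dot x\dot y}$ is skew symmetric on the diagonal. So $\theta(M)$ measures the coupling of the two velocities.

All our examples have $p=1$, may be taken of either type, and have a kernel

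$$L=\tfrac12(\dot x-\dot y)^TM(\dot x+\dot y)+V(t,x)-V(t,y).\tag{2}$$

Here $M$ is constant with positive definite symmetric part, and $V$ is a polynomial of degree at most two in $x$. For this kernel, (1) reads $M\ddot x-V_x\in\partial\sigma(x)$.

## 4. SELF DUALITY

**Lemma 3.** Let $L$ be skew symmetric and satisfy (H₁) and (H₂). Let $\sigma$ be the support function of any nonempty polyhedron $P$. Then (1) has exactly one solution in $W^{2,2}$ with $x(a)=x(b)=0$. For a kernel (2), the same holds with $x(a)=0$ and $x(b)=x_0$, for any $x_0\in\mathrm{dom}\,\sigma$.

**Proof:** Put $x_0=0$ in the first case. Let $\ell$ be the affine function with the prescribed end values. Define $\mathcal Ax=L_x-DL_{\dot x}$ on the diagonal, as a Lipschitz map from $\ell+W_0^{1,2}$ to $W^{-1,2}$.

Write $\mathcal L=\int_IL\,dt$. Since $\mathcal L(x,x)=0$, (H₂) gives

$$\mathcal L(y,x)\ge\langle\mathcal Ax,y-x\rangle+\tfrac\kappa2\|\dot x-\dot y\|^2\quad\text{on }W_0^{1,2}.$$

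Adding the same inequality with $x$ and $y$ exchanged shows that $\mathcal A$ is strongly monotone. For (2) the map $\mathcal A$ is affine, so this remains true on $\ell+W_0^{1,2}$. Uniqueness follows.

For existence, fix $r_0\in\partial\sigma(x_0)$ and put $R_\varepsilon(x)=\mathrm{proj}_P(r_0+x/\varepsilon)$. This map is monotone and Lipschitz, and $R_\varepsilon(\ell(t))=r_0$. Hence $\mathcal Ax+R_\varepsilon(x)=0$ has a solution $x_\varepsilon$. Testing with $x_\varepsilon-\ell$ bounds it in $W^{1,2}$, uniformly in $\varepsilon$.

The equation shows that $L_{\dot x}\in W^{1,2}$ along $x_\varepsilon$. The map $v\mapsto L_{\dot x}(t,x,v,x,v)$ is a strongly monotone diffeomorphism, so $x_\varepsilon\in W^{2,2}$.

The function $r_\varepsilon=R_\varepsilon(x_\varepsilon)$ equals $r_0$ at both ends. Therefore

$$\int_I\ddot x_\varepsilon^T(r_\varepsilon-r_0)\,dt=-\int_I\dot x_\varepsilon^T\dot r_\varepsilon\,dt\le0 .$$

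Since $M\ddot x_\varepsilon=\beta+r_\varepsilon$, it follows that $\kappa\|\ddot x_\varepsilon\|\le\|\beta+r_0\|$, which is bounded by (H₁). Along a subsequence, $x_\varepsilon$ converges in $C^1$, while $\ddot x_\varepsilon$ and $r_\varepsilon$ converge weakly in $L^2$. Finally, $r_\varepsilon\in\partial\sigma(x_\varepsilon+\varepsilon(r_0-r_\varepsilon))$, and the graph of $\partial\sigma$ is strongly-weakly closed in $L^2$. So the limit solves (1). ∎

Let $x_\lambda$ denote the solution of (1) with zero end values.

**Theorem 1. (Self Duality):** Assume (H₁)–(H₃). For each $\lambda\in\Lambda^+$ there is a joint optimal solution with weight $\lambda$. Every such solution has $x=y=x_\lambda$, has objective vector zero, and is efficient for both problems. If $x_\lambda$ is piecewise analytic, the $z_i$ can be chosen piecewise analytic.

**Proof:** Take a feasible point of (Mix SP). Strong concavity of $\mathcal L(x,\cdot)$ and $\mathcal L(x,x)=0$ give

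$$\mathcal L(x,y)\ge\tfrac\kappa2\|\dot x-\dot y\|^2+\int_I(y-x)^T(E+z_\lambda)\,dt .$$

Hence

$$\lambda^T\!\!\int_IH\,dt\ \ge\ \tfrac\kappa2\|\dot x-\dot y\|^2+\int_I[s(x|C)-x^Tz_\lambda]\,dt-\int_Ix^TE\,dt+\int_I(y^2)^TE^2\,dt.\tag{3}$$

All four terms on the right, with their signs, are nonnegative. So the weighted primal value is nonnegative, and the weighted dual value is nonpositive.

At a joint optimal solution all four terms therefore vanish. Then $x=y$, and $r=E+z_\lambda\in P$ satisfies $r^Tx=\sigma(x)$. On the diagonal $r=DL_{\dot x}-L_x$. Thus (1) holds and $x=x_\lambda$. Moreover $z_i^Tx=s(x|C_i)$ for each $i$ and $x_jE_j=0$ for each $j$, so every $H^i$ vanishes.

Conversely, let $r(t)\in P$ be the left side of (1) along $x_\lambda$. Write $r=\sum\lambda_iz_i+E$ with $z_i\in C_i$ and $E\le0$, choosing $(z,E)$ of least norm. This choice is a piecewise affine function of $r$, so it preserves piecewise analyticity. The equality $r^Tx_\lambda=\sigma(x_\lambda)$ forces the complementarity relations above. Hence $(x_\lambda,x_\lambda,z,\lambda)$ is feasible for both problems, with objective vector zero.

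By (3), no feasible point of either problem improves on the zero vector, whatever its weight. This proves efficiency. ∎

## 5. PIECEWISE ANALYTIC SOLUTIONS

For a face $F$ of $P$, let $V_F$ be the linear space parallel to its affine hull. The system

$$A\perp V_F,\qquad M(\xi)A-\beta(\xi)\in\mathrm{aff}\,F$$

has a unique solution $A=A_F(\xi)$, because $M$ has positive definite symmetric part. This solution is analytic in $\xi$.

If $x\in W^{2,2}$ solves (1), then $x\perp V_F$ on $T_F$. Hence $\dot x\perp V_F$ and $\ddot x\perp V_F$ a.e. on $T_F$, and so

$$\ddot x=A_F(\xi)\quad\text{a.e. on }T_F.\tag{4}$$

In particular, $\ddot x$ is bounded.

**Theorem 2. (Phase Bound):** Let $P$ be a polyhedron. Let $M$ and $\beta$ be analytic, with $M$ having positive definite symmetric part. Suppose a solution $x\in W^{2,2}$ of (1) chatters on one side of $\tau$, with $N$ recurrent phases on that side. Then

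$$N\,\theta\big(M(\tau,x(\tau),\dot x(\tau))\big)\ge\pi .$$

**Proof:** After translating and, if necessary, reversing time, we work to the right of $\tau=0$. Put $M_0=M(\xi(0))$ and suppose that $N\theta(M_0)<\pi$. Below, $F$ and $G$ denote recurrent phases. On a short interval $(0,\delta)$, almost every time has such a phase.

*Step 1: the first order at which the phases differ.* Fix one recurrent phase $F_0$. Let $x^\circ$ be the analytic solution of $\ddot x^\circ=A_{F_0}(\xi^\circ)$ with $\xi^\circ(0)=\xi(0)$. Put $d_F(t)=A_F(\xi^\circ(t))-\ddot x^\circ(t)$. By (4),

$$|\ddot x-\ddot x^\circ|\le K|\xi-\xi^\circ|+\max_F|d_F| .$$

If all the $d_F$ vanished identically, Gronwall's inequality would give $x=x^\circ$, and $x$ would not chatter. So let $k\ge0$ be the least order of vanishing of the $d_F$ at $0$. Gronwall's inequality now gives $\xi-\xi^\circ=O(t^{k+1})$.

Let $Y$ be the Taylor polynomial of $x^\circ$ of degree $k+1$. Let $\alpha_F$ be the coefficient of $t^k$ in $A_F(\xi^\circ(t))$. The $\alpha_F$ are not all equal, and

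$$A_F(\xi(t))=\ddot Y(t)+t^k\alpha_F+O(t^{k+1}).\tag{5}$$

Put $u=x-Y$ and $\gamma_F=M_0\alpha_F$. On $T_F$ write $\alpha(t)=\alpha_F$ and $\gamma(t)=\gamma_F$. Then

$$\ddot u=t^k\alpha(t)+O(t^{k+1}),\qquad\dot u=O(t^{k+1}),\qquad u=O(t^{k+2}).\tag{6}$$

*Step 2: an exact maximum condition.* Put $r_F=MA_F-\beta$ and fix $t\in T_F$. For almost every $t'\in T_G$ we have $r_G(\xi(t'))\in P$, while $r_F(\xi(t'))\in\mathrm{aff}\,F$. Hence

$$x(t)^T(r_F-r_G)(\xi(t'))\ge0 .$$

Divide by $(t')^k$ and let $t'\to0$ in $T_G$. By (5), $(\gamma_F-\gamma_G)^Tx(t)\ge0$ on $T_F$. By symmetry, the opposite inequality holds on $T_G$.

Now $(\gamma_F-\gamma_G)^TY$ is a polynomial of degree at most $k+1$. If it were nonzero, then by (6) the function $(\gamma_F-\gamma_G)^Tx$ would have one strict sign for all small $t>0$. So this polynomial vanishes, and

$$h(t):=\max_G\gamma_G^Tu(t)=\gamma_F^Tu(t)\quad\text{on }T_F.\tag{7}$$

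By Lemma 2, $\dot h=\gamma^T\dot u$ and $D\dot h\ge\gamma^T\ddot u$.

*Step 3: a monotonicity formula.* By Lemma 1 there is a strongly convex $\Psi$ with $\gamma_F\in\partial\Psi(\alpha_F)$ for all $F$. Define

$$w=(k+1)t^{-k-1}\dot u,\qquad W=\Psi(w)-(k+1)t^{-k-1}\dot h=\Psi(w)-\gamma^Tw .$$

Both functions are bounded, and $W$ has locally bounded variation on $(0,\delta)$. By (6),

$$\dot w=\frac{k+1}{t}(\alpha-w)+O(1).$$

Choose $\gamma'(t)\in\partial\Psi(w(t))$, which is bounded. Then $D\Psi(w)=\gamma'^T\dot w$ a.e. Step 2 gives $D[(k+1)t^{-k-1}\dot h]\ge\gamma^T\dot w$. Since $\gamma\in\partial\Psi(\alpha)$, strong convexity yields

$$DW\le(\gamma'-\gamma)^T\dot w\le-\frac{c_0}{t}|\alpha-w|^2+K .$$

As $W$ is bounded, $\int_0^\delta|\alpha-w|^2\,dt/t<\infty$.

The distance from $w$ to the finite set $\{\alpha_F\}$ is thus a square integrable Lipschitz function of $\log t$. It therefore tends to zero as $t\to0$. Since $w$ is continuous, $w(t)\to\alpha_G$ for some recurrent $G$. Consequently

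$$t^{-k-2}u(t)\to\frac{\alpha_G}{(k+1)(k+2)} .$$

*Step 4: the contradiction.* Letting $t\to0$ in $T_F$ in (7) gives $(\gamma_F-\gamma_G)^T\alpha_G\ge0$ for every $F$. Hence

$$(\gamma_F-\gamma_G)^T\alpha_F\ge(\alpha_F-\alpha_G)^TM_0(\alpha_F-\alpha_G)>0\quad\text{whenever }\alpha_F\ne\alpha_G .$$

Put $h_G=h-\gamma_G^Tu\ge0$. By Step 2 and (6), $D^2h_G\ge(\gamma-\gamma_G)^T\ddot u$. For small $t$, the right side is zero where $\alpha(t)=\alpha_G$ and positive elsewhere.

Thus $h_G$ is convex and nonnegative near $0$. It vanishes on $T_G$, which accumulates at $0$, so it vanishes on some interval $(0,\delta')$. It follows that $\alpha(t)=\alpha_G$ a.e. on $(0,\delta')$. This is impossible, because some recurrent $F$ has $\alpha_F\ne\alpha_G$. ∎

**Corollary 1.** Assume (H₁)–(H₃), and let $\nu$ be the number of nonempty faces of $C-R^n_+$. If $\theta(M)<\pi/\nu$ along $x_\lambda$, then there is a piecewise analytic, and hence classical, joint optimal solution with weight $\lambda$.

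**Proof:** By Theorem 2, $x_\lambda$ chatters nowhere. It is piecewise analytic by compactness of $I$. Apply Theorem 1. ∎

## 6. CHATTERING WITH SUPPORT FUNCTIONS

We first record a finite propagation estimate, obtained by the usual energy method [3]. Let $M$ be constant. Suppose that $x(a)=0$ and $x^TM\ddot x\ge c_0|x|$ on $[a,t_1]$. Then $\phi=x^TM\dot x$ satisfies

$$\dot\phi=\dot x^TM\dot x+x^TM\ddot x\ge c_1(|\dot x|^2+|x|)\ge K^{-1}\phi^{2/3}.$$

Once $x$ has become nonzero, $\phi$ stays positive, so $x$ never vanishes again. Integrating the inequality gives

$$x(t)=0\quad\text{for }a\le t\le t_1-3K\phi(t_1)^{1/3},\tag{8}$$

where $K$ depends only on $M$ and $c_0$.

Identify $R^2$ with the complex plane. Multiplication by $e^{-i\theta}$ has skew angle $\theta$. Let $Q$ be a regular $N$-gon inscribed in the unit circle, and put $\sigma_Q=s(\cdot|Q)$. Consider

$$e^{-i\theta}\ddot\zeta-q(t)\in\partial\sigma_Q(\zeta).\tag{9}$$

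**Lemma 4.** Let $\pi/N<\theta<\pi/2$. There are $\varepsilon_0,c_0>0$ with the following property. Let $\zeta\in W^{2,2}$ solve (9) on $[a,t_1]$, where $q$ is continuous and $|q|\le\varepsilon_0$. Then

$$\mathrm{Re}(\bar\zeta e^{-i\theta}\ddot\zeta)\ge c_0|\zeta|,\qquad\mathrm{Im}(\bar\zeta\ddot\zeta)\ge c_0|\zeta|.\tag{10}$$

Suppose also that $\zeta$ vanishes near $a$ and $\zeta(t_1)\ne0$. Then there is $\tau$ with $\zeta=0$ on $[a,\tau]$ and $\zeta\ne0$ on $(\tau,t_1]$. On the latter interval $\arg\zeta$ is strictly increasing, and it tends to $-\infty$ as $t\downarrow\tau$.

**Proof:** If $\zeta\ne0$ and $r\in\partial\sigma_Q(\zeta)$, then $|r|\ge\cos(\pi/N)$ and $|\arg(r/\zeta)|\le\pi/N$. Since $0<\theta-\pi/N$ and $\theta+\pi/N<\pi$, (10) holds for small $\varepsilon_0$.

The first inequality in (10) gives $\tau$, by the argument leading to (8). The second shows that $\mathrm{Im}(\bar\zeta\dot\zeta)$ is positive after $\tau$. So $\arg\zeta$ is strictly increasing.

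If $\arg\zeta$ were bounded below, then $\partial\sigma_Q(\zeta(t))$ would be one fixed vertex for $t$ close to $\tau$. Then $\ddot\zeta$ would have a limit $\alpha\ne0$, and $\zeta=\frac12(t-\tau)^2(\alpha+o(1))$. This gives $\mathrm{Im}(\bar\zeta\ddot\zeta)/|\zeta|\to0$, contrary to (10). ∎

**Theorem 3. (Sharpness):** Let $N\ge3$ and $\pi/N<\theta<\pi/2$. There is a problem satisfying (H₁)–(H₃) with $n=3$, $C_1$ a regular $N$-gon, and a kernel (2) with $\theta(M)=\theta$, whose solution chatters at an interior instant with exactly $N$ recurrent phases. This problem has no classical joint optimal solution.

**Proof:** Take $I=[-1,1]$. Let $q_j$ be the multiple of $(1-t^2)^j$ whose integral is $-\gamma$, where $\gamma>0$. Let $\zeta_j$ solve (9) with $q=q_j$ and zero end values (Lemma 3). By uniqueness, $\zeta_j$ is even. Testing with $\zeta_j$ gives

$$\cos\theta\,\|\dot\zeta_j\|^2+\int_I\sigma_Q(\zeta_j)\,dt\le\gamma\max|\zeta_j|\le\gamma\|\dot\zeta_j\|\le\frac{\gamma^2}{\cos\theta}.$$

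The $q_j$ tend to zero uniformly away from $t=0$. So for large $j$, (10) holds on $[-1,-\frac12]$, and $\phi(-\frac12)\le2\gamma^2/\cos\theta$. By (8), we can fix $\gamma$ so small that $\zeta_j=0$ on $[-1,-\frac34]$ for all large $j$.

A subsequence of the $\zeta_j$ converges uniformly to an even function $\zeta_\infty$. We have $|e^{-i\theta}\ddot\zeta_j-q_j|\le1$, and $q_j\to-\gamma\delta_0$ as distributions. A Dirac mass is not a bounded function, so $\zeta_\infty\not\equiv0$. Choose $t_1<0$ with $\zeta_\infty(t_1)\ne0$. For some large $j$, Lemma 4 applies to $\zeta=\zeta_j$ on $[-1,t_1]$.

Use orthonormal coordinates $(x_\parallel,\zeta)$ on $R^3$, with the first axis along $(1,1,1)$. Put

$$M=1\oplus e^{-i\theta},\qquad C_1=\{0\}\times Q,\qquad V=-2\Lambda x_\parallel+q_j(t)\,\mathrm{Re}\,\zeta .$$

Since $\zeta_j$ is Lipschitz and vanishes at $\pm1$, the curve $x=(\Lambda(1-t^2),\zeta_j)$ is strictly positive on $(-1,1)$ for large $\Lambda$. It therefore solves (1).

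By Lemma 4, the curve winds infinitely often to the right of $\tau$. Its phase there is a vertex of $C_1$ except at countably many times, and all $N$ vertices recur. Both $\ddot x$ and the multiplier $z_1$ jump infinitely often. By Theorem 1, no joint optimal solution is classical. ∎

## 7. CHATTERING WITHOUT SUPPORT FUNCTIONS

If all $C_i=\{0\}$, then $P=-R^n_+$ has $2^n$ faces, and Corollary 1 applies when $\theta<\pi2^{-n}$. We now show that exponential dependence on $n$ cannot be avoided.

**Lemma 5.** Let $M$ be constant with positive definite symmetric part, and let $P$ be a polyhedron with $0$ in its interior. For $x_0\in\mathrm{dom}\,\sigma$, the inclusion $M\ddot X\in\partial\sigma(X)$ has a unique solution $X(\cdot;x_0)\in W^{2,2}(-\infty,0)$ with bounded support and $X(0)=x_0$. Moreover:

(i) $\ddot X$ takes values in a fixed finite set, the supports are uniformly bounded for bounded $x_0$, and $X$ depends continuously on $x_0$ in the uniform norm;

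(ii) $\sigma(X(t))$ is convex and nondecreasing;

(iii) every $u\in W^{1,2}$ with bounded support and $u(0)=x_0$ satisfies

$$\int[\dot X^TM\dot X+\sigma(X)]\,dt\le\int[\dot u^TM\dot X+\sigma(u)]\,dt .$$

**Proof:** Solve the inclusion on $[-T,0]$, $T>1$, with end values $0$ and $x_0$ (Lemma 3). Integration by parts gives (iii) on this interval. Taking $u=(1+t)_+x_0$ bounds the left side, which is $\phi(0)$, independently of $T$ and uniformly for bounded $x_0$. By (8), the solution vanishes outside a fixed interval once $T$ is large. Extend it by zero. Uniqueness follows from Lemma 3, and (iii) again from integration by parts.

By (4), $\ddot X$ takes values among the constants $A_F$. Compactness and uniqueness then give (i).

Finally, $\sigma(X)$ is the maximum of $(MA_F)^TX$ over the faces with $MA_F\in F$. Lemma 2 gives $D^2\sigma(X)\ge\ddot X^TM\ddot X\ge0$. Since $X$ vanishes near $-\infty$, (ii) follows. ∎

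**Theorem 4. (Exponentially Small Angles):** Let $m\ge2$ and $\pi2^{-m}<\theta<\pi/2$. There is a problem satisfying (H₁)–(H₃) with $n=2m+1$, $C_1=\{0\}$, and a kernel (2) with $\theta(M)=\theta$, that has no classical joint optimal solution.

**Proof:** We encode a $2^m$-gon by $2m$ sign constraints and show that its spiral survives the encoding. One more variable then adjusts the boundary values.

*Step 1: folding the polygon* (after [5]). For complex $\zeta$ and $\mu\in R^m$, put

$$w_0=\zeta,\qquad w_j=e^{-i\pi/2^j}(\mathrm{Re}\,w_{j-1}+i\mu_j),$$

$$T(\zeta,\mu)=(\mu_j\pm\mathrm{Im}\,w_{j-1})_{j=1}^m\in R^{2m}.$$

The real linear map $T$ is injective. Indeed, $T=0$ forces $\mu=0$ and $\mathrm{Im}\,w_0=\mathrm{Im}\,w_1=0$, so $\zeta=0$.

Let $s_j(w)$ be the maximum of $\mathrm{Re}(e^{-i\psi}w)$ over the angles $\psi=\pm\pi2^{-j-1}\pm\dots\pm\pi2^{-m}$. Then $s_m(w)=\mathrm{Re}\,w$, and $s_0=\sigma_Q$ for a regular $2^m$-gon $Q$. For $j\ge1$, each angle $\psi+\pi2^{-j}$ lies in $(0,\pi)$. Hence $s_j(w_j)$ is strictly increasing in $\mu_j$, and it equals $s_{j-1}(w_{j-1})$ when $\mu_j=|\mathrm{Im}\,w_{j-1}|$.

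Thus $T\ge0$ implies $\mathrm{Re}\,w_m\ge\sigma_Q(\zeta)$, with equality exactly when $\mu_j=|\mathrm{Im}\,w_{j-1}|$ for all $j$. Let $\Gamma(\zeta)\ge0$ be the value of $T$ in the case of equality. The map $\Gamma$ is Lipschitz and $\Gamma(0)=0$.

In particular, $\mathrm{Re}\,w_m$ is positive on the cone $\{T\ge0\}$ away from the origin. It therefore dominates a small positive multiple of the sum of the components of $T$ on this cone. By Farkas' lemma, $\mathrm{Re}\,w_m=c^TT$ for some $c>0$.

Complete $T$ to linear coordinates $x=T(\zeta,\mu)+U\eta$ on $R^{2m}$, where $\eta\in R^{m-2}$. Choose $x^*>0$ with $\zeta(x^*)=0$ and $\eta(x^*)=0$. Scale it so that $U\eta+|\eta|x^*\ge0$ for all $\eta$. Put

$$\Theta(x,\nu)=x+U(\nu-\eta(x))+|\nu-\eta(x)|\,x^* .$$

This map resets $\eta$ to $\nu$, preserves $\zeta$ and nonnegativity, and fixes $x$ if $\nu=\eta(x)$. It raises $c^Tx$ by at most $K|\nu-\eta(x)|$. Taking $\nu=0$ shows that

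$$\sigma_Q(\zeta(x))\le c^Tx+K|\eta(x)|\qquad(x\ge0).\tag{11}$$

*Step 2: a singular limit.* Let $M_\varepsilon$ be the matrix of the bilinear form given in the coordinates $(\zeta,\mu,\eta)$ by

$$e^{-i\theta}\oplus\varepsilon\,\mathrm{Id}\oplus\varepsilon^{-1}\mathrm{Id}.$$

Its skew angle is $\theta$. Let $X$ be the solution of Lemma 5 for $M_\varepsilon$ and $P=c-R^{2m}_+$. Let $Z$ be the solution of Lemma 5 for $e^{-i\theta}$ and $Q$. With $\delta=\varepsilon^{2/5}$, put

$$\mathcal U=\{x\ge0:\ \sigma_Q(\zeta(x))=1,\ c^Tx\le R,\ |\eta(x)|\le\delta\}.$$

For $x_0\in\mathcal U$, let $(\zeta,\mu,\eta)$ be the coordinates of $X=X(\cdot;x_0)$, and let $Z=Z(\cdot;\zeta(x_0))$. The curves $Z$ are uniformly Lipschitz and are supported in a fixed interval $[-T_0,0]$.

We claim that there is $K_0$, independent of $R$, such that for fixed $R$ and small $\varepsilon$,

$$\int c^TX\,dt+\varepsilon^{-1}\|\dot\eta\|^2\le K_0,\qquad\|\dot\zeta-\dot Z\|=o(1).\tag{12}$$

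Here and below, $o(1)$ refers to $\varepsilon\to0$ and is uniform on $\mathcal U$.

Put $\chi_1=(1+\varepsilon^{-1/2}t)_+$ and $\chi_2=(1+\varepsilon^{3/10}t)_+$. Consider the nonnegative curve

$$u=\chi_1x_0+(1-\chi_1)\,\Theta\big(\Gamma(Z),\chi_2\eta(x_0)\big).$$

The derivative of $\zeta(u)-Z$ is bounded and is supported in an interval of length $\varepsilon^{1/2}$. The derivative of $\eta(u)$ is at most $2\delta\varepsilon^{3/10}$ and is supported in an interval of length $\varepsilon^{-3/10}$. Hence

$$\|D\zeta(u)-\dot Z\|^2+\varepsilon\|D\mu(u)\|^2=O(\varepsilon^{1/2}),\qquad\varepsilon^{-1}\|D\eta(u)\|^2=O(\varepsilon^{1/10}),$$

$$\int c^Tu\,dt=\int\sigma_Q(Z)\,dt+O(\varepsilon^{1/10}).$$

For planar curves write $[\zeta,\zeta']=\int\mathrm{Re}\big(e^{-i\theta}D\zeta\,\overline{D\zeta'}\big)\,dt$. Put

$$\mathcal E=\cos\theta\,\|\dot\zeta\|^2+\varepsilon\|\dot\mu\|^2+\varepsilon^{-1}\|\dot\eta\|^2 .$$

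Lemma 5(iii) and the Cauchy–Schwarz inequality give

$$\mathcal E+\int c^TX\,dt\le[\zeta,Z]+\int\sigma_Q(Z)\,dt+o(1)(1+\mathcal E^{1/2}).$$

This bounds the left side by a constant $K_0$ independent of $R$, which proves the first part of (12). It also gives

$$[\zeta,\zeta-Z]\le\int\sigma_Q(Z)\,dt-\int c^TX\,dt+o(1).$$

On the other hand, $e^{-i\theta}\ddot Z\in\partial\sigma_Q(Z)$ vanishes outside $[-T_0,0]$. On that interval $|\eta|\le\delta+(K_0T_0\varepsilon)^{1/2}$. Integration by parts and (11) give

$$[Z,Z-\zeta]\le\int_{-T_0}^0[\sigma_Q(\zeta)-\sigma_Q(Z)]\,dt\le\int c^TX\,dt-\int\sigma_Q(Z)\,dt+o(1).$$

Adding the last two inequalities yields $\cos\theta\,\|\dot\zeta-\dot Z\|^2\le o(1)$. This proves (12).

*Step 3: a return map.* Fix $t_*>0$ so small that, whenever $\sigma_Q(Z(0))=1$, we have $\sigma_Q(Z)>\frac34$ and $\mathrm{Re}(Z/Z(0))>0$ on $[-t_*,0]$. By Lemma 4, $Z(-t_*)/Z(0)$ is not real. By Lemma 5(ii), $\sigma_Q(Z(-t_*))<1$. Both statements hold with a uniform margin, by Lemma 5(i) and compactness.

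Set $R=2K_0/t_*+2$. For $x_0\in\mathcal U$ define

$$\rho(x_0)=\sigma_Q(\zeta(-t_*)),\qquad\Phi(x_0)=\frac{X(-t_*;x_0)}{\rho(x_0)},\qquad\Delta(x_0)=\eta(-t_*)-\eta(0).$$

By (12), there is $\kappa_0\in(0,\frac12)$ such that for small $\varepsilon$ these maps are continuous on $\mathcal U$ and

$$\tfrac12\le\rho\le1-\kappa_0,\qquad\frac{\zeta(\Phi(x_0))}{\zeta(x_0)}\ \text{is not real},\qquad|\Delta|\le(K_0t_*\varepsilon)^{1/2}\le\kappa_0\delta.\tag{13}$$

Since $c^TX$ is nondecreasing, (12) also gives $c^T\Phi(x_0)\le2K_0/t_*$. Moreover $|\eta(\Phi(x_0))|\le3\delta$. So for small $\varepsilon$ we have $\Theta(\Phi(x_0),\nu)\in\mathcal U$ whenever $|\nu|\le\delta$. Fix such an $\varepsilon$.

The map $\Phi$ expands $\eta$, so an orbit that stays in $\mathcal U$ has to be selected. Fix $\zeta^0$ with $\sigma_Q(\zeta^0)=1$. Given a sequence $(\nu_j)_{j\ge0}$ with $|\nu_j|\le\delta$, define

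$$x_0=\Theta(\Gamma(\zeta^0),\nu_0),\qquad x_{j+1}=\Theta(\Phi(x_j),\nu_{j+1}),\qquad\nu_j'=\rho(x_j)\nu_{j+1}-\Delta(x_j).$$

All $x_j$ lie in $\mathcal U$, and $|\nu_j'|\le\delta$ by (13). Thus $(\nu_j)\mapsto(\nu_j')$ is a continuous self map of a countable product of closed balls. By the Schauder–Tychonoff theorem it has a fixed point. There

$$\nu_{j+1}=\frac{\nu_j+\Delta(x_j)}{\rho(x_j)}=\eta(\Phi(x_j)),$$

so $x_{j+1}=\Phi(x_j)$ for all $j$.

*Step 4: chattering.* Write $\rho_j=\rho(x_j)$ and $x=X(\cdot;x_0)$. Scaling and uniqueness give

$$X(t;x_{j+1})=\rho_j^{-1}X(-t_*+\rho_j^{1/2}t;x_j).$$

Hence $x(t_j)=\rho_0\cdots\rho_{j-1}x_j$, where $t_0=0$ and $t_{j+1}=t_j-t_*(\rho_0\cdots\rho_{j-1})^{1/2}$. The $t_j$ decrease to a finite limit $\tau$, and $x(\tau)=0$. By Lemma 5(ii), $x=0$ to the left of $\tau$.

Suppose $\ddot x$ were piecewise continuous. Since it takes finitely many values, it would be constant just after $\tau$. All $x_j$ with large $j$ would then lie on one ray, contrary to (13).

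*Step 5: the boundary values.* Choose a time in $(\tau,0)$ at which the number of positive components of $x$ is maximal. Translate this time to $0$, and fix $a$ to the left of the translated $\tau$. Near $0$ the phase is constant, so by (4) $x$ agrees there with a quadratic polynomial $Y$.

Let $\psi(s)=\frac12(5s^4-3s^5)$. Then $\psi(1)=1$ and $\psi''=30s^2(1-s)$, so $\psi(s)\le s$ on $[0,1]$. For small $b>0$, put

$$\tilde Y(t)=Y(t)-\psi(t/b)Y(b).$$

Then $\tilde Y(b)=0$, and the components of $x$ that vanish at $0$ vanish identically in $\tilde Y$. The other components satisfy

$$\tilde Y_j(t)\ge(b-t)\Big(\frac{Y_j(b)}b-\max_{[0,b]}|\dot Y_j|\Big)>0\quad\text{on }[0,b).$$

So $\tilde Y$ has the same phase as $x(0)$ on $[0,b)$. Redefine $x=\tilde Y$ on $[0,b]$, and put

$$\chi(t)=\Lambda\,(t_+)^2(b-t),\qquad d=-30\Lambda^{-1}b^{-5}M_\varepsilon Y(b).$$

Then $M_\varepsilon\ddot x=M_\varepsilon\ddot Y+\chi d$ on $(0,b)$. Hence $M_\varepsilon\ddot x-c-\chi d$ lies in the normal cone of $R^{2m}_+$ at $x$, a.e. on $[a,b]$.

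Treat $\chi$ as coordinate number $2m+1$. Take the kernel (2) with

$$M=M_\varepsilon\oplus1,\qquad V=c^Tx+\chi\,d^Tx+q(t)\chi,\qquad q(t)=\Lambda(2b-6t)-d^T\tilde Y(t).$$

The last component of the left side of (1) is $\ddot\chi-d^Tx-q$. It vanishes on $(0,b)$. On $(a,0)$, where $\chi=0$, it is at most $-2b\Lambda+O(\Lambda^{-1})$, which is negative for large $\Lambda$. So $(x,\chi)$ solves (1) with zero end values and $C_1=\{0\}$.

For large $\Lambda$ the vector $d$ is small, and (H₂) follows from Poincaré's inequality. Hypothesis (H₁) is clear. Step 4 and Theorem 1 complete the proof. ∎

**Corollary 2.** Consider all problems in $n$ variables that satisfy (H₁) and (H₂) with every $C_i=\{0\}$, together with all weights for which they have no classical joint optimal solution. Let $\theta_n$ be the infimum, over these, of the maximum of $\theta(M)$ along $x_\lambda$. For $n\ge5$,

$$\pi\,2^{-n}\le\theta_n\le\pi\,2^{-\lfloor(n-1)/2\rfloor}.$$

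**Proof:** Combine Corollary 1 and Theorem 4. For even $n$, add an uncoupled coordinate with kernel $\frac12(\dot x_n^2-\dot y_n^2)$. ∎

We have not determined the exact exponential rate of $\theta_n$, nor whether equality can occur in Theorem 2.

## 8. SPECIAL CASES

If $L_{\dot x\dot y}=0$ on the diagonal, then $\theta=0$. Under (H₁)–(H₃), Corollary 1 then gives a piecewise analytic joint optimal solution for all polytopes. This holds however strong the couplings of lower order, such as $x^TAy$ with $A^T=-A$, may be.

A regular $2p$-gon centred at the origin is the mean of $p$ segments centred at the origin. Take $p\ge2$ objectives with the kernel of Theorem 3 for $N=2p$, and let the $C_i$ be these segments. Each objective then contains just one absolute value. For equal weights and $\pi/(2p)<\theta<\pi/2$, there is nevertheless no classical joint optimal solution.

Finally, take the examples of Theorems 3 and 4 in Wolfe form. Then (Mix SP), restricted to classical feasible points, has no optimal solution at all. To see this, approximate $x_\lambda$ in $W_0^{1,2}$ by smooth nonnegative curves. Approximate $z_1$ and $E$ in $L^2$ by continuous functions with values in $C_1$ and $-R^n_+$. The equation defining $E$ is a coercive linear Dirichlet problem for $y$. Its solutions are of class $C^2$ and converge to $x_\lambda$ in $W_0^{1,2}$. This produces classical feasible points whose values tend to zero. By (3), the value zero is attained only when $x=y=x_\lambda$, and this trajectory is not classical.
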